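\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Rev}{\mathrm{Rev}}

\title{Arctic Auctions, Supply Scenarios,\\ and Bid Sparsifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The seller in an Arctic Auction may solve one book of bids against many supply scenarios before choosing among them. We ask how far the book can be compressed before any scenario is known. Suppose there are $d$ goods, and let $\rho$ be the ratio of the total money to the smallest budget. We show that
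\[ O\Bigl(\frac{d}{\eps^2}\,\log\Bigl(2+\frac{\eps^2\rho}{d}\Bigr)\Bigr) \]
of the bids, with rescaled budgets, suffice for \emph{all} supply vectors at once: the errors in the equilibrium revenues of the goods add up to at most an $\eps$ fraction of the revenue of that scenario. Under any separable convex costs, the same bids give the seller's profit to within an $\eps$ fraction of her revenue.

The bound is optimal up to a constant factor when $d^{-1/2}\le\eps\le10^{-4}$ and $\rho\ge d/\eps^2$, even if new bids may be invented and only total revenue matters. The upper bound is an existence result; with one more logarithmic factor in the size, we give a randomized algorithm running in nearly linear time. In contrast, preserving each individual price within any fixed factor can require exponentially many bids.
\end{abstract}

\section{Introduction}

This paper brings the idea of sparsification, familiar from the study of cuts in graphs, to Klemperer's \emph{Arctic Auction} \cite{Kle}. We show that every book of bids can be replaced by a small reweighted subset which raises nearly the same revenue, from nearly the same goods, whatever supplies the seller offers.

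\subsection{One Book, Many Scenarios}

An Arctic bid consists of a budget and a value for each good. It spends its budget on a good with the best ratio of value to price, and is refunded if all prices exceed its values. Vazirani \cite{Vaz} gave a combinatorial polynomial-time algorithm for finding an equilibrium. He explains that speed mattered in the auction planned for Iceland because the government wanted to compare equilibria across a large number of supply scenarios.

In such a comparison the bids never change. This suggests a question that is independent of the choice of algorithm: \emph{how many of the bids are needed to answer all the scenarios approximately?}

Let there be $n$ bids and $d$ goods, let $\rho$ be the total money divided by the smallest budget, and put
\[ L=\log_2(2+\eps^2\rho/d). \]
When budgets are equal, $\rho=n$. Our main result, Theorem~\ref{thm.main}, is that $O(dL/\eps^2)$ reweighted bids reproduce the vector of spending at every price vector, with $\ell_1$ error at most $\eps$ times the amount spent. Theorem~\ref{thm.transfer} carries this guarantee over to equilibria, with the same $\eps$, for all supplies and all separable convex costs. These include the stepwise increasing marginal costs of \cite{Vaz}.

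Our proof of Theorem~\ref{thm.main} does not give a polynomial-time construction. However, a subset larger by a factor $O(\log(nd))$ can be sampled using $O(nd\log n)$ arithmetic operations (Theorem~\ref{thm.fast}). Any exact algorithm can then be run on the small book, once per scenario.

Two lower bounds complete the picture. For $d^{-1/2}\le\eps\le10^{-4}$ and $\rho\ge d/\eps^2$, some books cannot be replaced by fewer than $\Omega(dL/\eps^2)$ bids of any kind, even if only total revenue is to be preserved (Theorem~\ref{thm.lower}). Furthermore, the error must be aggregated over goods: preserving every price within a fixed factor, at all supplies, can take $\binom{d}{\lfloor d/2\rfloor}$ bids (Theorem~\ref{thm.prices}).

\subsection{The Difficulty Caused by Refunds}

In a linear Fisher market all money is spent. An error that is small compared to the total money is then good enough, and $O(d/\eps^2)$ bids suffice (Remark~\ref{rem.fisher}). In an Arctic Auction, a scenario may refund nearly everyone. Its outcome is then decided by a few bids, and different scenarios single out different bids. The factor $L$ is the cost of this feature.

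We find the important bids by letting the goods hold a \emph{draft}. In each round, every good takes the remaining bids that value it most, up to a quota of money which doubles from round to round. If a good receives money from a bid drafted late, then the bids it drafted earlier must be spending too. Hence a price vector that splits the late bids among many goods must raise a lot of revenue, and can tolerate a large error. Together with random sampling, this gives the fast algorithm.

Removing the last logarithm takes more work. We give the bids random signs, with the aim of doubling the positive ones and discarding the negative ones. Whenever some price vector sees too large an imbalance, we erase the signs of all bids that spend at those prices. We must show that this repair process leaves half of the signs in place. The key step, Lemma~\ref{lem.complexity}, approximates a long sequence of repairs by a few price vectors, obtained by merging the repairs at random.

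\section{Related Works}

Following \cite{Vaz}, Garg, Taherijam and Vazirani \cite{GTV} gave a strongly polynomial algorithm for the Arctic Auction without costs. Stepwise marginal costs were handled in polynomial time by Garg, Lock and Vazirani \cite{GLV}, and in strongly polynomial time by Baldwin, Klemperer and Lock \cite{BKL}. Finster, Goldberg and Lock \cite{FGL} showed that, without costs, equilibrium prices are unique and maximize revenue. All of these works treat one scenario, using the entire book.

The closest work in aim is that of Kroer, Peysakhovich, Sodomka and Stier-Moses \cite{KPSS}, who shrink Fisher markets by clustering and low-rank approximation. Their guarantees depend on how well the given values can be approximated. Hsu, Morgenstern, Rogers, Roth and Vohra \cite{HMRRV} used learning theory to show that the demand of a random sample of buyers is close to that of the population, uniformly over prices. Such sampling cannot give relative error at prices where only a few bids spend. We know of no earlier bound on the number of bids needed for relative error in every supply scenario.

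Sparsification began with graph cuts \cite{BK}. Batson, Spielman and Srivastava \cite{BSS} achieved linear size for graphs, and Reis and Rothvoss \cite{RR26} recently did so for $\ell_1$ norms. Nearly linear size is known for hypergraph cuts \cite{CKN} and sums of norms \cite{JLLS}. These theorems do not give ours. The total spending of a book is a coverage function, but its ground set consists of pairs of a good and a price, and can have $nd$ elements. Moreover, we must preserve how the spending is divided among goods. The general sensitivity method \cite{FL} pays the product of a dimension and a total sensitivity, each of which can be of order $d$ or more here.

We borrow several tools. Sparsifying by repeated partial colorings follows Reis and Rothvoss \cite{RR20}. The count in Lemma~\ref{lem.count} is known from tropical convexity \cite{DS}. Lemma~\ref{lem.complexity} uses Dudley's packing and chaining arguments \cite{Dud} and the standard encoding of a decision list as a linear threshold function. The last step of Theorem~\ref{thm.lower} is a version of the known fact that sparse graphs have unbalanced cuts; see \cite{Alon,ACKQWZ}.

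\section{Preliminaries for Bid Sparsifiers}

\begin{definition}
A \emph{book} on goods $G=\{1,\dots,d\}$ is a set $B$ of $n$ bids. Bid $i$ has money $m_i>0$ and values $u_{ij}\ge0$, not all zero. We treat a refund as option $0$, with $u_{i0}=p_0=1$. At prices $p\in(0,\infty]^G$, the \emph{best options} of $i$ are the $j\in G\cup\{0\}$ that maximize $u_{ij}/p_j$. The bid may divide its money among them in any way. The set of vectors of total spending on the goods that can result is denoted by $\cD_m(p)\subseteq\R^G$.
\end{definition}

We write $M=\sum_i m_i$, $m_{\min}=\min_i m_i$ and $\rho=M/m_{\min}$. For a vector $x$ and a set $S$, let $x(S)=\sum_{k\in S}x_k$. We assume that $n\ge2$, that $0<\eps<1$, and that each good has positive value for some bid.

\begin{definition}
A \emph{scenario} gives each good $j$ a capacity $Y_j\ge0$ and a continuous, convex, nondecreasing cost $c_j$ on $[0,Y_j]$. An \emph{equilibrium} is a pair $(p,y)$ of finite positive prices and quantities such that:
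\begin{enumerate}
\item Each $y_j$ maximizes $p_jz-c_j(z)$ over $z\in[0,Y_j]$.
\item The \emph{revenue vector} $(p_jy_j)_{j\in G}$ lies in $\cD_m(p)$.
\end{enumerate}
Its \emph{revenue} is $p\cdot y$ and its \emph{profit} is $p\cdot y-\sum_jc_j(y_j)$. When all costs are zero we have $y=Y$, and we speak of a \emph{fixed supply}.
\end{definition}

Equilibria exist for fixed supplies and for piecewise-linear costs \cite[Corollary 1]{BKL}.

It is convenient to break ties when defining a sparsifier; Lemma~\ref{lem.ties} will restore them. Let $b_i(p)$ be the best option of $i$ with the smallest index. For a set $I$ of bids, define the \emph{active bids} and the \emph{chosen goods} by
\[ A_I(p)=\{i\in I: b_i(p)\ne0\},\qquad J_I(p)=\{b_i(p): i\in A_I(p)\}. \]
Thus $i$ is active if and only if $u_{ij}>p_j$ for some good $j$. For $w\in\R^I$, let $s_w(p)\in\R^G$ have $j$th coordinate $\sum_{i\in I:\,b_i(p)=j}w_i$. If $w\ge0$ then $\|s_w(p)\|_1=w(A_I(p))$.

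\begin{definition}
A vector $w\in\R_{\ge0}^B$ is an \emph{$\eps$-sparsifier} of $B$ if
\[ \|s_w(p)-s_m(p)\|_1\le\eps\, m(A_B(p))\qquad\text{for all }p\in(0,\infty]^G. \]
The \emph{sparsified book} consists of the bids with $w_i>0$, with money $w_i$ and unchanged values. Their number is the \emph{size} of $w$.
\end{definition}

Our sparsifiers will retain a highest bid for each good, so the sparsified book also values every good.

\begin{lemma}\label{lem.count}
Let $I$ be a set of $h$ bids and let $J\subseteq G$. As $p$ ranges over prices with $J_I(p)\subseteq J$, the assignment $(b_i(p))_{i\in I}$ takes at most $\binom{h+|J|}{|J|}$ values.
\end{lemma}

\begin{proof}
It suffices to show that the assignment is determined by the number of bids choosing each option. Suppose $p$ and $q$ give the same numbers but different assignments. Draw an arc from $b_i(p)$ to $b_i(q)$ for each bid on which they differ. In-degrees equal out-degrees, so there is a directed cycle. Each option on it has finite price under both $p$ and $q$.

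For an arc $j\to k$ of the cycle, due to bid $i$, the values $u_{ij},u_{ik}$ are positive and
\[ p_j/p_k\le u_{ij}/u_{ik}\le q_j/q_k. \]
Around the cycle, the left sides multiply to $1$ and so do the right sides. Hence all these inequalities are tight. So $i$ is indifferent between $j$ and $k$ at $p$, and the tie-breaking rule gives $j<k$. This cannot hold on every arc of a cycle.
\end{proof}

\section{Sparsifiers Preserve Equilibria}

\begin{lemma}\label{lem.ties}
Let $w$ be an $\eps$-sparsifier and let $p$ be finite. For each $r\in\cD_m(p)$ there is $\tilde r\in\cD_w(p)$ with $\|\tilde r-r\|_1\le\eps\|r\|_1$. The same holds with $m$ and $w$ exchanged and $\eps$ replaced by $\eps/(1-\eps)$.
\end{lemma}

\begin{proof}
For each ordering of $G\cup\{0\}$, fix a vector $a$ with $a_0=0$ whose coordinates are distinct and so ordered. Let $p^a_j=p_je^{-\delta a_j}$. For small enough $\delta>0$, the option $b_i(p^a)$ is the best option of $i$ at $p$ that has the largest $a_j$. Therefore $s_w(p^a)$ maximizes over $\cD_w(p)$ every linear function whose coefficients are ordered like $a$. It follows that $\cD_w(p)$ is the convex hull of the vectors $s_w(p^a)$, and likewise for $m$.

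Write $r=\sum_a\theta_as_m(p^a)$ as a convex combination, and put $\tilde r=\sum_a\theta_as_w(p^a)$. Since spending is nonnegative,
\[ \|\tilde r-r\|_1\le\eps\sum_a\theta_a\|s_m(p^a)\|_1=\eps\|r\|_1. \]
For the other direction, use $\|s_m(p^a)\|_1\le\|s_w(p^a)\|_1/(1-\eps)$.
\end{proof}

Under stepwise marginal costs, even a single book can have equilibria with different revenues. This accounts for the form of the second statement below.

\begin{theorem}\label{thm.transfer}
Let $w$ be an $\eps$-sparsifier of $B$. In any scenario, let $(p,y)$ be an equilibrium of $B$ and $(p',y')$ an equilibrium of the sparsified book, with revenues $R$ and $R'$.
\begin{enumerate}
\item We have $\sum_j|p_j-p'_j|\max(y_j,y'_j)\le\eps R$, and the two profits differ by at most $\eps R$. In particular, for a fixed supply the revenue vectors are within $\eps R$ in $\ell_1$ norm.
\item The revenue vector of $(p,y)$ is within $\eps R$, in $\ell_1$ norm, of that of some equilibrium of the sparsified book with prices $p'$. The revenue vector of $(p',y')$ is within $\eps R'/(1-\eps)$ of that of some equilibrium of $B$ with prices $p$.
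\end{enumerate}
\end{theorem}

\begin{proof}
Let $r$ and $r'$ be the revenue vectors, and take $\tilde r\in\cD_w(p)$ with $\|\tilde r-r\|_1\le\eps R$. Let $G^+$, $G^0$ and $G^-$ be the goods with $p'_j>p_j$, $p'_j=p_j$ and $p'_j<p_j$, respectively. The seller's optimality gives $y'_j\ge y_j$ on $G^+$ and $y'_j\le y_j$ on $G^-$.

Suppose a bid has $j$ as a best option at $p'$ and $k$ as a best option at $p$. Multiplying the two inequalities that express this, we get
\begin{equation}\label{eq.swap}
p'_j/p_j\le p'_k/p_k,\quad\text{with equality only if $k$ is also a best option at $p'$.}
\end{equation}

{\bf Statement 1:} By (\ref{eq.swap}), a bid that spends on $G^+$ at $p'$ spends everything on $G^+$ at $p$. Hence $r'(G^+)\le\tilde r(G^+)$. Similarly, $r'(G^-)\ge\tilde r(G^-)$. Therefore
\[ \sum_j|p_j-p'_j|\max(y_j,y'_j)\le(r'-r)(G^+)+(r-r')(G^-)\le\|\tilde r-r\|_1. \]
The change in the profit from good $j$ lies between $(p'_j-p_j)y_j$ and $(p'_j-p_j)y'_j$, which gives the claim about profits.

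{\bf Statement 2:} The equilibria of the sparsified book with prices $p'$ form a compact set. Redefine $r'$ to be the revenue vector of one that minimizes $\|r'-r\|_1$, and fix a division of each bid's money that yields $r'$. Form a directed graph on $G^0\cup\{0\}$, with an arc $j\to k$ if some bid puts money on $j$ and has $k$ as a best option at $p'$. Let
\[ X^+=\{j\in G^0:r'_j>r_j\},\qquad X^-=\{j\in G^0:r'_j<r_j\}. \]
There is no path from $X^+$ to $X^-\cup\{0\}$, and none from $0$ to $X^-$. Otherwise, shifting a little money along it would bring $r'$ closer to $r$. The result would still be an equilibrium, since the seller's optimal quantities at the price $p_j=p'_j$ form an interval.

Let $S^+$ consist of $G^+$ and the vertices reachable from $X^+$. Let $S^-$ consist of $G^-$ and the vertices that can reach $X^-$. These are disjoint subsets of $G$. We have $r'\ge r$ on $S^+$, $r'\le r$ on $S^-$, and $r'=r$ elsewhere.

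Suppose a bid puts money on $j$ at $p'$ and has $k$ as a best option at $p$. If $j\in S^+$ then, by (\ref{eq.swap}), either $k\in G^+$ or $j\to k$ is an arc; so $k\in S^+$. In the same way, $k\in S^-$ implies $j\in S^-$. Hence $r'(S^+)\le\tilde r(S^+)$ and $r'(S^-)\ge\tilde r(S^-)$, giving
\[ \|r'-r\|_1=(r'-r)(S^+)+(r-r')(S^-)\le\|\tilde r-r\|_1\le\eps R. \]
The last assertion follows by exchanging the two books.
\end{proof}

\section{An Efficient Algorithm for Sparsifying a Book}

Algorithm 1 has two parts. The draft splits the book into layers, and will be used again in Section~\ref{sec.opt}. The sampling step thins each layer. Below, $C$ is a sufficiently large absolute constant.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Algorithm 1. Sparsifying a Book}

\medskip
{\bf Draft}
\begin{enumerate}
\item Each good $j$ ranks all bids by decreasing $u_{ij}$, breaking ties arbitrarily.
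\item In round $k=0,1,2,\dots$, the quota is $\lambda_k=2^km_{\min}/\eps^2$ and each good gets one turn. In its turn, a good takes its highest-ranked remaining bids, one at a time, until the money taken in this turn is at least $\lambda_k$. Stop as soon as no bids remain, and let $K$ be the last round.
\item Let $B_0$ consist of the bids of round $0$ and the last bid of every turn. For $1\le k\le K$, let $B_k$ consist of the other bids of round $k$.
\end{enumerate}
{\bf Sampling}
\begin{enumerate}
\setcounter{enumi}{3}
\item Set $T=C\eps^{-2}\ln(2nd)$. For $i\in B_0$, set $w_i=m_i$.
\item For $i\in B_k$ with $k\ge1$, let $\pi_i=\min(1,Tm_i/\lambda_k)$. Independently set $w_i=m_i/\pi_i$ with probability $\pi_i$, and $w_i=0$ otherwise.
\end{enumerate}
\end{minipage}}
\end{center}

Observe that $B_0$ contains the top-ranked bid of every good.

\begin{lemma}\label{lem.draft}
The draft satisfies the following.
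\begin{enumerate}
\item $K\le2L$, $|B_0|=O(d/\eps^2+dL)$, and $m(B_k)\le d\lambda_k$ for $k\ge1$.
\item For all $p$, $\ \sum_{k\ge1}\lambda_k|J_{B_k}(p)|\le4\,m(A_B(p))$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Statement 1:} If $K\ge1$, every good met its quota in round $K-1$. So $d\lambda_{K-1}\le M$ and $K\le1+L\le2L$. The bids of a turn in round $k$, other than the last, have total money less than $\lambda_k$. This gives the other two bounds.

{\bf Statement 2:} Consider a good $j$ that lies in $J_{B_k}(p)$ for some $k\ge1$, and let $k(j)$ be the largest such $k$. Some bid $i$ with $u_{ij}>p_j$ was still available at the end of round $k(j)-1$. The bids that $j$ took in that round value $j$ at least as much as $i$ does, so they are all active. Their money is at least $\lambda_{k(j)}/2$. Different goods take different bids, and hence
\[ \sum_{k\ge1}\lambda_k|J_{B_k}(p)|\le\sum_j2\lambda_{k(j)}\le4\,m(A_B(p)).\qedhere \]
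\end{proof}

\begin{definition}
Let $I\subseteq B$. A vector $w\in\R^I_{\ge0}$ is an \emph{$(\eta,\lambda)$-approximation} of $I$ if, for all $p$,
\[ \|s_w(p)-s_{m|_I}(p)\|_1\le\eta\,\bigl(m(A_I(p))+\lambda|J_I(p)|\bigr). \]
\end{definition}

Adding the errors of the layers and applying Statement 2, we get:

\begin{lemma}\label{lem.glue}
Keeping $B_0$ unchanged, and replacing each $B_k$ with $k\ge1$ by an $(\eps/5,\lambda_k)$-approximation, yields an $\eps$-sparsifier of $B$.
\end{lemma}

\begin{theorem}\label{thm.fast}
Algorithm 1 uses $O(nd\log n)$ arithmetic operations and comparisons. With probability at least $1-1/(nd)$, it outputs an $\eps$-sparsifier of size $O(dL\log(nd)/\eps^2)$.
\end{theorem}

\begin{proof}
Sorting dominates the running time, since afterwards each good scans its ranking once. If $K=0$ the whole book is kept and Lemma~\ref{lem.draft} bounds its size, so assume $K\ge1$. The expected number of bids kept outside $B_0$ is at most $TdK$. By the Chernoff bound, this number exceeds $2TdK$ with probability at most $1/(2nd)$.

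Fix a layer $I=B_k$ with $k\ge1$, and write $\lambda=\lambda_k$ and $\eta=\eps/5$. The $\ell_1$ error of this layer at $p$ is the maximum of $\sum_{i\in A_I(p)}\sigma_{b_i(p)}(w_i-m_i)$ over signs $\sigma$ on $J_I(p)$. By Lemma~\ref{lem.count}, the prices with $|J_I(p)|=\ell\ge1$ give rise to at most $(2d(n+1))^\ell\le(2nd)^{2\ell}$ different sums.

The terms of such a sum are independent, have mean zero, and are at most $\lambda/T$ in absolute value. Their total variance is at most $(\lambda/T)F$, where $F=m(A_I(p))+\lambda\ell$. By Bernstein's inequality, the sum exceeds $\eta F$ with probability at most
\[ \exp\Bigl(-\frac{\eta^2F^2}{2(\lambda/T)(F+\eta F/3)}\Bigr)\le\exp\bigl(-\tfrac38\eta^2T\ell\bigr)\le(2nd)^{-6\ell}. \]
A union bound over the sums, over $\ell\ge1$, and over the at most $n$ layers gives failure probability at most $1/(2nd)$. Now apply Lemma~\ref{lem.glue}.
\end{proof}

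\section{Removing the Extra Logarithm}\label{sec.opt}

We will show that each layer can be approximated by $O(d/\eps^2)$ bids. The first two lemmas concern a set $I$ of $N\ge1$ bids whose money plays no role. In them we write $A(p)$ and $J(p)$ for $A_I(p)$ and $J_I(p)$. The next definition records what a sequence of repairs sees.

\begin{definition}
Let $p^1,\dots,p^t$ be price vectors and let $\sigma^1,\dots,\sigma^t\in\{\pm1\}^G$, where $t\ge0$ is arbitrary. The \emph{pattern} of this sequence is the following function $f:I\to\{0,\pm1\}$. If $i$ lies in no $A(p^r)$, then $f(i)=0$. Otherwise $f(i)=\sigma^r_{b_i(p^r)}$, where $r$ is the first index with $i\in A(p^r)$. For $D>0$, let $\cF_D$ be the set of patterns of sequences satisfying
\[ \sum_r|A(p^r)|\le2N\qquad\text{and}\qquad\sum_r|J(p^r)|\le D. \]
\end{definition}

\begin{lemma}\label{lem.complexity}
{\bf (Bounding the Patterns)} There is an absolute constant $C_0$ such that, for uniformly random $\xi\in\{\pm1\}^I$ and every $D>0$,
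\[ \E\max_{f\in\cF_D}\sum_{i\in I}\xi_if(i)\le C_0\sqrt{ND\ln(2+d/D)}. \]
\end{lemma}

\begin{proof}
If $D<1$ then $\cF_D=\{0\}$. The right side increases with $D$, so we may assume that $D$ is a positive integer.

For an integer $Q\ge2$ we define a simpler class $\cG_Q$. Take price vectors $q^1,\dots,q^Q$ such that $P=\{(j,c):q^c_j<\infty\}$ has at most $D$ elements. Take also a linear order on $P$ and a sign for each element of $P$. For a bid $i$, let
\[ P_i=\{(b_i(q^c),c): i\in A(q^c)\}\subseteq P. \]
Let $g(i)$ be the sign of the first element of $P_i$, or $0$ if $P_i$ is empty. The class $\cG_Q$ consists of all functions $g$ obtained in this way.

{\bf Step 1: Each $f\in\cF_D$ differs from some $g\in\cG_Q$ on at most $2N/Q$ bids.}
Take a sequence defining $f$. We may set $p^r_j=\infty$ for $j\notin J(p^r)$, since this changes no choice. Give each index $r$ an independent uniform color in $\{1,\dots,Q\}$. Let $q^c$ be the coordinatewise minimum of the vectors $p^r$ of color $c$, where an empty minimum is $\infty$. Then $|P|\le D$.

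For $(j,c)\in P$, choose an index $r(j,c)$ of color $c$ attaining the minimum in coordinate $j$. Give $(j,c)$ the sign $\sigma^{r(j,c)}_j$, and order $P$ by $r(j,c)$, breaking ties arbitrarily. This defines $g$.

Fix a bid $i$ and let $R_i=\{r:i\in A(p^r)\}$. Whenever $u_{ij}>q^c_j$, we have $r(j,c)\in R_i$. In particular, if $R_i$ is empty then $g(i)=0=f(i)$.

Otherwise, let $r=\min R_i$ have color $c$, and suppose that no other member of $R_i$ has this color. Then $u_{ij}>q^c_j$ implies $r(j,c)=r$ and $q^c_j=p^r_j$. Conversely, $u_{ij}>p^r_j$ implies $u_{ij}>q^c_j$. So the goods that $i$ strictly prefers to a refund are the same at $q^c$ as at $p^r$, and have the same prices. Hence $b_i(q^c)=b_i(p^r)$, and the element of $P_i$ of color $c$ has index $r$. Every other element of $P_i$ has its index in $R_i\setminus\{r\}$ and comes later. Thus $g(i)=f(i)$.

It follows that $\Pr[g(i)\ne f(i)]\le|R_i|/Q$. Since $\sum_i|R_i|\le2N$, some coloring gives at most $2N/Q$ disagreements.

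{\bf Step 2: Counting the restrictions of $\cG_Q$ to a set of at most $h$ bids.}
There are at most $\binom{dQ+D}{D}$ choices of $P$. Suppose $P$ has $D_c$ elements of color $c$. By Lemma~\ref{lem.count}, the number of choices for the sets $P_i$ of the given bids is at most
\[ \prod_c\binom{h+D_c}{D_c}\le\binom{hQ+D}{D}. \]
Fix these sets. Encode the order and the signs by $z\in\R^P$, where $z_e$ is the sign of $e$ times $2^{-\mathrm{rank}(e)}$. If $P_i$ is nonempty, then $\sum_{e\in P_i}z_e$ is nonzero and has sign $g(i)$. So the restriction of $g$ is determined by a region of an arrangement of at most $h$ hyperplanes in $\R^P$. There are at most $\sum_{k\le D}\binom hk\le\binom{h+D}{D}$ regions. Altogether, the number of restrictions is at most
\begin{equation}\label{eq.growth}
\bigl[e^3(1+dQ/D)(1+hQ/D)(1+h/D)\bigr]^D.
\end{equation}

{\bf Step 3: A small net.}
Let $\mathcal N_Q$ be a maximal subset of $\cG_Q$ whose members pairwise differ on more than $N/Q$ bids, and let $H=|\mathcal N_Q|$. Sample $h=\lceil2Q\ln H\rceil$ bids uniformly and independently. Two given members agree on the sample with probability at most $e^{-h/Q}\le H^{-2}$. So some sample distinguishes all members, and $H$ is at most (\ref{eq.growth}).

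Put $x=(\ln H)/D$. Since $h/D\le2Qx+1$, taking logarithms gives
\[ x\le O\bigl(\ln(2+d/D)+\ln Q\bigr)+2\ln(1+x). \]
Therefore $\ln|\mathcal N_Q|=O\bigl(D(\ln(2+d/D)+\ln Q)\bigr)$. By Step 1 and maximality, each $f\in\cF_D$ differs from a member of $\mathcal N_Q$ on at most $3N/Q$ bids.

{\bf Step 4: Chaining.}
For $f\in\cF_D$ and $l\ge1$, let $f_l$ be such a member for $Q=4^l$, and let $f_0=0$. Then $f_l=f$ for all large $l$, so $f=\sum_{l\ge1}(f_l-f_{l-1})$. The $l$th difference has Euclidean norm $O(2^{-l}\sqrt N)$. As $f$ varies, it takes at most $\exp\bigl(O(D(\ln(2+d/D)+l))\bigr)$ values.

For a finite set $V$ of vectors of Euclidean norm at most $a$, we have $\E\max_{v\in V}\xi\cdot v\le a\sqrt{2\ln|V|}$. So the expectation in the lemma is at most
\[ \sum_{l\ge1}O\Bigl(2^{-l}\sqrt{ND\,(\ln(2+d/D)+l)}\Bigr)=O\Bigl(\sqrt{ND\ln(2+d/D)}\Bigr).\qedhere \]
\end{proof}

\begin{lemma}\label{lem.color}
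{\bf (Partial Coloring)} Let $C_1=49C_0^2$, and let $\alpha,\beta>0$ satisfy
\[ \alpha\beta\ge C_1\ln\Bigl(2+\frac{d\beta}{\alpha N}\Bigr). \]
Then there is $\chi\in\{0,\pm1\}^I$, with at least $N/2$ nonzero entries, such that
\begin{equation}\label{eq.color}
\|s_\chi(p)\|_1\le\alpha|A(p)|+\beta|J(p)|\qquad\text{for all }p.
\end{equation}
\end{lemma}

\begin{proof}
For $l\ge0$, let $D_l=2^l\alpha N/\beta$ and $Z_l=\max_{f\in\cF_{D_l}}\sum_i\xi_if(i)\ge0$. Lemma~\ref{lem.complexity} and the hypothesis give $\E Z_l\le2^{l/2}\alpha N/7$. Since $\sum_{l\ge0}\frac27\,2^{-l/2}<1$, Markov's inequality shows that some $\xi$ satisfies
\begin{equation}\label{eq.good}
Z_l<2^{l-1}\alpha N\qquad\text{for all }l\ge0.
\end{equation}

Start with $\chi=\xi$. As long as (\ref{eq.color}) fails, perform a \emph{repair}. In the $r$th repair, choose a violating price vector $p^r$, record signs $\sigma^r$ with $\sigma^r\cdot s_\chi(p^r)=\|s_\chi(p^r)\|_1$, and set $\chi$ to zero on $A(p^r)$. Each repair erases a nonzero entry, so the process ends. It suffices to show that $\sum_r|A(p^r)|$ never exceeds $N/2$.

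Suppose it does, and stop at the first repair where this happens. Then $\sum_r|A(p^r)|\le3N/2$. Let $f$ be the pattern of the sequence so far, let $D=\sum_r|J(p^r)|$, and let $l\ge0$ be least with $D\le D_l$. Then $f\in\cF_{D_l}$. A bid contributes to the imbalance only in the first repair at which it is active. So the recorded imbalances add up to $\sum_i\xi_if(i)$, and
\[ Z_l\ge\sum_i\xi_if(i)>\alpha N/2+\beta D. \]
The right side is at least $2^{l-1}\alpha N$: by its first term if $l=0$, and because $D>D_{l-1}$ if $l\ge1$. This contradicts (\ref{eq.good}).
\end{proof}

Repeated coloring produces unequal budgets. The freedom to choose $\beta$ in Lemma~\ref{lem.color} lets us treat all sizes of budget with the same $\alpha$.

\begin{lemma}\label{lem.layer}
{\bf (One Layer)} Let $I\subseteq B$ satisfy $m(I)\le d\lambda$, and let $0<\eta<1$. Then $I$ has an $(\eta,\lambda)$-approximation with $O(d/\eta^2)$ nonzero entries.
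\end{lemma}

\begin{proof}
Let $\omega=\eta m_{\min}/2$. Replace each bid $i$ by $\lfloor m_i/\omega\rfloor$ \emph{pieces}, each having the values of $i$ and money $\omega$. At prices $p$, this causes an error of at most $\frac\eta2m(A_I(p))$. We now reduce the number of pieces in phases, maintaining:

{\bf Invariant:} The money of each piece is $\omega$ times a power of two, and the total money is at most $d\lambda$.

Consider a phase that starts with $N$ pieces, and put $\bar\omega=d\lambda/N$. For $k\ge0$, let \emph{class} $k$ consist of the $N_k$ pieces with money in $(2^{1-k}\bar\omega,\,2^{2-k}\bar\omega]$. They all have the same money, say $\omega_k$. Call the class \emph{large} if $N_k\ge2^{-k}N/8$. At most $N/4$ pieces have money above $4\bar\omega$, and at most $N/4$ lie in classes that are not large. So the large classes contain at least $N/2$ pieces.

For a large class $k$, set
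\[ \alpha=C_2\sqrt{d/N},\qquad\beta_k=2^{-k/2}\alpha\lambda/\omega_k. \]
Then $\alpha\beta_k\ge C_2^2\,2^{k/2-2}$ and $d\beta_k/(\alpha N_k)\le4^{k+1}$. Hence, for a large enough absolute constant $C_2$, Lemma~\ref{lem.color} applies to every large class. In each of them, negate $\chi$ if necessary so that at least half of its nonzero entries are $-1$. Multiply the money of each piece $i$ by $1+\chi_i$, and discard the pieces left with none. This preserves the Invariant and removes at least $N/8$ pieces.

Fix $p$. Let $F$ be the money of the pieces active at $p$ at the start of the phase, plus $4\lambda|J_I(p)|$. Multiply (\ref{eq.color}) by $\omega_k$ and sum over the large classes. Since $\sum_k2^{-k/2}<4$, the phase changes the spending vector at $p$ by at most $\alpha F$ in $\ell_1$ norm. In particular, $F$ grows by a factor of at most $1+\alpha$.

Run phases as long as $N>C_3d/\eta^2$. Each phase multiplies $N$ by at most $7/8$, so the values of $\alpha$ add up to at most $a=16C_2\eta/\sqrt{C_3}$. Choose the constant $C_3$ so that $e^a-1\le\eta/8$. The total error of the phases at $p$ is then at most
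\[ \frac\eta8\bigl(m(A_I(p))+4\lambda|J_I(p)|\bigr). \]
Let $w_i$ be the total money of the surviving pieces of $i$. Adding the initial rounding error shows that $w$ is an $(\eta,\lambda)$-approximation.
\end{proof}

\begin{theorem}\label{thm.main}
For every $0<\eps<1$, every book on $d$ goods has an $\eps$-sparsifier of size
\[ O\Bigl(\frac d{\eps^2}\log\Bigl(2+\frac{\eps^2\rho}{d}\Bigr)\Bigr). \]
\end{theorem}

\begin{proof}
Run the draft, and apply Lemma~\ref{lem.layer} to each $B_k$ with $k\ge1$, taking $\eta=\eps/5$ and $\lambda=\lambda_k$. By Lemma~\ref{lem.glue} we obtain an $\eps$-sparsifier. By Lemma~\ref{lem.draft} its size is at most $|B_0|+O(Kd/\eps^2)=O(dL/\eps^2)$.
\end{proof}

\begin{remark}\label{rem.fisher}
Applying Lemma~\ref{lem.layer} to the whole book, with $\lambda=M/d$ and $\eta=\eps/2$, gives $O(d/\eps^2)$ bids with error at most $\eps M$ at all prices. This is a relative error whenever no money is refunded. Demand in a linear Fisher market is of this kind, as one sees by scaling all prices down. So the factor $L$ is not needed there.
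\end{remark}

\section{Limits on Compression}

In this section the replacement book $B'$ is arbitrary: its bids need not resemble those of $B$. If no bid of $B'$ values some good, that good gets price zero. We use only fixed supplies, and write $\Rev(y)$ and $\Rev'(y)$ for the equilibrium revenues of $B$ and $B'$ at supply $y$.

\begin{theorem}\label{thm.lower}
Let $d^{-1/2}\le\eps\le10^{-4}$ and $n\ge d/\eps^2$. There is a book $B$ on $d$ goods, having at most $n$ bids of one unit of money each, with the following property. Every book $B'$ satisfying
\[ |\Rev'(y)-\Rev(y)|\le\eps\,\Rev(y)\qquad\text{for all }y\in\R^G_{\ge0} \]
has $\Omega\bigl(d\eps^{-2}\log(2+\eps^2n/d)\bigr)$ bids.
\end{theorem}

\begin{proof}
Split the goods into $V_1$ and $V_2$, with $|V_1|=h=\lfloor d/2\rfloor$. Let $\Delta=\lfloor\eps^{-2}/2\rfloor\le|V_2|$. Fix a simple bipartite graph between them, with no isolated vertices, in which each vertex of $V_1$ has degree $\Delta$. Put
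\[ K=\lfloor\log_2(n/(h\Delta))\rfloor,\qquad M_k=2^kh\Delta,\qquad M=M_K,\qquad\Gamma=3dM/\eps. \]
The book has levels $0,\dots,K$. Each edge has one bid at level $0$ and $2^{k-1}$ bids at level $k\ge1$. A bid at level $k$ has value $\Gamma^{-2k}$ for both ends of its edge, and zero for other goods. Levels $0,\dots,k$ together hold $M_k$ money, and $M\le n$.

Let $\theta_k=\Gamma^{-2k-1}$ for $k\ge0$, and let $\theta_{-1}=\infty$. Let $B'_k$ be the set of bids of $B'$ whose largest value lies in $[\theta_k,\theta_{k-1})$. These sets are disjoint, and $K+1\ge\log_2(4\eps^2n/d)\ge\log_2(2+\eps^2n/d)$. So it suffices to prove $|B'_k|=\Omega(d/\eps^2)$ for each $0\le k\le K$.

{\bf Step 1: Revenue reveals coverage.}
For $X\subseteq G$, let $C_k(X)$ be the money of the bids of $B$ having value at least $\theta_k$ for some good in $X$. Define $C'_k(X)$ likewise for $B'$. When all supplies are large enough, all money is spent; hence $B'$ has at most $2M$ money.

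First offer $3M/\theta_k$ units of each good in $X$, and nothing else. In $B'$ the prices on $X$ are below $\theta_k$, so $\Rev'\ge C'_k(X)$. In $B$, bids at levels beyond $k$ pay at most $\theta_k/\Gamma$ per unit, so $\Rev\le C_k(X)+3dM/\Gamma=C_k(X)+\eps$.

Next offer $\eps/(d\theta_k)$ units of each good in $X$. In $B'$, the bids not counted in $C'_k(X)$ pay less than $\theta_k$ per unit, so $\Rev'\le C'_k(X)+\eps$. In $B$ the prices on $X$ are at most $dM\theta_k/\eps<\Gamma^{-2k}$, so $\Rev\ge C_k(X)$. Together with the hypothesis, these four inequalities give
\begin{equation}\label{eq.cover}
|C'_k(X)-C_k(X)|\le\eps M_k+2\eps\le2\eps M_k.
\end{equation}
Taking $X=G$ at level $k$, and also at level $k-1$ if $k\ge1$, shows that $B'_k$ holds at least $(\frac12-3\eps)M_k$ money.

{\bf Step 2: The replacement is almost a bipartite graph.}
Fix $k$. Consider the bids $i$ of $B'$ for which $e_i=\{j:u_{ij}\ge\theta_k\}$ is nonempty, and let $\mu_i$ be the money of $i$ divided by $M_k$. Apply (\ref{eq.cover}) to $G$ and to $G\setminus Z$. It follows that, for each $Z\subseteq G$, the sum $\sum_{i:\,e_i\subseteq Z}\mu_i$ is within $4\eps$ of the fraction of edges inside $Z$.

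Let $a_i=|e_i\cap V_1|$. Average over the sets $Z$ that contain $V_2$ and contain each good of $V_1$ independently with probability $z$. This gives $|\sum_i\mu_iz^{a_i}-z|\le4\eps$. Using $z=\frac14,\frac12,1$, we obtain
\[ \sum_i\mu_i\bigl(2^{-a_i}-\tfrac12\bigr)^2\le9\eps. \]
So the bids with $a_i\ne1$ have total weight at most $144\eps$. The same argument applies to $V_2$.

After discarding weight at most $288\eps$, each $e_i$ consists of one good from each side. The remaining weights add up to a nonnegative $V_1\times V_2$ matrix $W$. Let $U$ be the matrix with entry $1/(h\Delta)$ on each edge and zero elsewhere. The entries of any submatrix of $W-U$ sum to at most $292\eps$ in absolute value. Hence $x^\top(W-U)x'=O(\eps)$ for all sign vectors $x,x'$. Choose $x'$ uniformly at random and then $x$ optimally. Khintchine's inequality, $\E|v\cdot x'|\ge\|v\|_2/\sqrt2$, yields
\begin{equation}\label{eq.rows}
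\sum_{j\in V_1}\|W_j-U_j\|_2=O(\eps),
\end{equation}
where $W_j$ and $U_j$ denote rows.

{\bf Step 3: Sparse rows are far from $U$.}
Let $r_j$ be the weight that $B'_k$ contributes to row $j$ of $W$. Then $\sum_jr_j\ge\frac12-291\eps$. The submatrix bound gives $\sum_j\max(r_j-1/h,0)\le292\eps$. Therefore
\[ \sum_j\min(r_j,1/h)\ge\tfrac12-583\eps\ge\tfrac25, \]
and at least $h/5$ rows have $r_j\ge1/(5h)$. In at least $h/10$ of these rows, $B'_k$ contributes to at most $t=10|B'_k|/h$ entries.

If $t>\Delta/10$, then $|B'_k|>h\Delta/100=\Omega(d/\eps^2)$. Otherwise, in each such row, those entries of $W_j-U_j$ sum to at least $1/(5h)-t/(h\Delta)\ge1/(10h)$. So $\|W_j-U_j\|_2\ge1/(10h\sqrt t)$. Now (\ref{eq.rows}) gives $t=\Omega(\eps^{-2})$, and again $|B'_k|=\Omega(d/\eps^2)$.
\end{proof}

Theorem~\ref{thm.transfer} weights the error in each price by the quantity sold. Finally, we show that no comparable guarantee is possible for each price on its own.

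\begin{theorem}\label{thm.prices}
Let $d\ge2$. For each set of $\lfloor d/2\rfloor$ goods, let $B$ have one bid of unit money, with value $1$ on that set and $0$ elsewhere. Suppose that for some $\kappa\ge1$, at every positive supply vector, the equilibrium prices of $B$ and $B'$ satisfy $p_j/\kappa\le p'_j\le\kappa p_j$ for all $j$. Then $B'$ has at least $\binom{d}{\lfloor d/2\rfloor}$ bids.
\end{theorem}

\begin{proof}
The \emph{support} of a bid is the set of goods it values positively. Consider either book. For $X\subseteq G$, offer one unit of each good in $X$ and $Y$ units of every other good, and let $Y\to\infty$. The prices outside $X$ tend to zero.

{\bf Case 1:} $X$ contains no support. Then the best ratio of value to price of every bid tends to infinity. A good of $X$ with a positive price is a best option of some bid, so $p(X)\to0$.

{\bf Case 2:} $X$ contains the support of a bid $i$. Either $i$ spends all its money, and $p(X)\ge m_i$, or a refund is one of its best options, and $p(X)\ge\max_ju_{ij}$. So $p(X)$ stays bounded away from zero.

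By the hypothesis, each $X$ falls under the same case for both books. Hence the books have the same inclusion-minimal supports, and every set of $\lfloor d/2\rfloor$ goods is the support of a bid of $B'$.
\end{proof}

For this same book, Theorem~\ref{thm.main} preserves the revenue vector in $\ell_1$ norm at every supply with only $O(d^2/\eps^2)$ bids.

\section{Discussion}

Three questions remain. First, can the size in Theorem~\ref{thm.main} be reached in polynomial time? Our proof must find a price vector violating (\ref{eq.color}), and we do not know how to do this efficiently. Second, what is the right dependence on $\eps$ when $\eps$ is much smaller than $d^{-1/2}$? Third, the proof of Theorem~\ref{thm.transfer} uses the separability of costs. It would be useful to know whether the same guarantee holds under joint constraints, such as a cap on the total quantity issued.

\end{document}
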